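# Optimal rates and a provable advantage of complex-valued neural networks on Sobolev classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $C^k$-functions, shallow complex-valued neural networks (CVNNs) with the usual activation functions are known to attain the same approximation rate as real-valued networks. Faster rates have been obtained only with activation functions built for that purpose. We show that the modReLU, the complex cardioid and many related functions do have an advantage when the target is spatially inhomogeneous. On a range of Sobolev classes $W^{k,p}$, with the error measured in $L^q$ for $q>p$, they beat every shallow real-valued network by a power of the number $m$ of neurons, whatever its activation function and weights. On part of this range they are optimal among all complex activation functions. The gap need not shrink with the dimension: for every $n\ge2$, modReLU networks approximate $1/|z|$ on the cube in $\mathbb C^n$ with $L^n$-error $m^{-1/2}$ up to a logarithmic factor, while shallow real-valued networks cannot beat $m^{-1/3}$. We also determine the optimal exponent for shallow real- and complex-valued networks, or equivalently for sums of ridge functions, for all $1\le p<q\le\infty$. Together with the known case $q\le p$, this covers every compact Sobolev embedding.

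## 1 Introduction

Complex-valued neural networks are used where the data carry a phase, as in magnetic resonance imaging [24], and to stabilize recurrent networks [1]. Are they more efficient than real-valued networks that receive the real and imaginary parts as separate inputs? Experiments do not easily decide this, because a measured gap may reflect the training of the baseline rather than its expressivity [13].

Approximation theory has so far mostly found parity. Geuchen and Voigtlaender [9] proved that shallow CVNNs with $m$ neurons approximate $C^k$-functions on $\mathbb C^n$ with error $\mathcal O(m^{-k/(2n)})$, provided the activation function is smooth and non-polyharmonic on some open set. This is Mhaskar's rate [19] for real-valued networks on $\mathbb R^{2n}$. They asked how the best rate depends on the activation function when the weights may be chosen freely.

A gap was later found in [8]: the best complex activation function gives $m^{-k/(2n-2)}$, and the best real one only $m^{-k/(2n-1)}$. The activation function responsible for this gap, however, stores a dense set of functions in its graph. It remained open whether an activation function in actual use can outperform real-valued networks on a classical smoothness class.

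We show that it can. The reason is geometric. A real neuron is constant along real hyperplanes, so at resolution $1/R$ it affects a volume of at least order $R^{-1}$. A few modReLU neurons combine into a function concentrated near a *complex* hyperplane, on a volume of order $R^{-2}$. This matters when the target has localized features, which are the hardest members of $W^{k,p}$ when the error is measured in $L^q$ with $q>p$.

To compare the two models, one must know what real-valued networks can achieve in this regime. To our knowledge, the optimal exponent was known only for $q=2$. We determine it for all $p<q$, over both $\mathbb R$ and $\mathbb C$. It changes form at $q=2$, and again when $q$ equals the number of inputs. Table 1 collects the results.

| | Networks | Activation function | Error for $W^{k,p}$ in $L^q$ | Case $W^{2n-1,1}$ in $L^n$ |
|---|---|---|---|---|
| Theorem 3.1 | complex | localizing, e.g. modReLU | $m^{-\sigma/\kappa_2}$ if $2\le q<\infty$ and $\sigma\le\beta\kappa_2$ | $m^{-1/2}$ |
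| Theorems 3.2, 4.1 | complex | best possible | $m^{-\alpha_2}$ | $m^{-1/2}$ |
| Theorems 3.2, 4.1 | real | best possible | $m^{-\alpha_1}$ | $m^{-1/3}$ |

*Table 1: Rates on the cube in $\mathbb C^n$, up to factors $m^{o(1)}$. The exponents are defined in Section 2.*

### 1.1 Related Work

**Real-valued neural networks.** With a suitable activation function, shallow networks are as powerful as sums of arbitrary ridge functions [17]. For such sums on $\mathbb R^d$, the order $m^{-k/(d-1)}$ was found by Maiorov [15] for $p=q=2$. It was extended to all $q\le p$ in [10, 16, 8].

The closest predecessor of our lower bounds is due to Konovalov, Leviatan and Maiorov [12], who settled the real case $p<q=2$. For powers of the ReLU, the regime $p<q$ is described as a difficult open problem in [18], where an upper bound is proved for one value of the smoothness. Upper bounds for such networks when $p<2$ are given in [14].

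Several of our tools are classical. We use integral representations of the type introduced by Murata [20] and Candès [3], discretized by Maurey's sampling argument as in [2]. Gains for $q>2$ are familiar from Kolmogorov widths [11] and $m$-term trigonometric approximation [7]. Lemma C.2 is an elementary form of the Kakeya estimate for hyperplanes [5, 21]. The fact that orthogonal projection onto polynomials preserves ridge functions on a ball also underlies the lower bounds in [15, 8].

**Complex-valued neural networks.** Universal activation functions were characterized in [25], and deep modReLU networks were studied in [4]. The rates in [9] and the matching bounds in [8] concern $q\le p$. For $n=1$, a shallow CVNN is a sum of shifted, rotated and dilated copies of one bivariate function, and nonlinear approximation by scattered shifts is treated in [6]. We therefore consider $n\ge2$, where every neuron is constant in $2n-2$ real directions.

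## 2 Preliminaries

**Shallow networks and ridge functions.** Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $\ell=\dim_{\mathbb R}\mathbb F$. We identify $\mathbb F^\nu$ with $\mathbb R^d$, where $d=\ell\nu$ and $\nu\ge2$, and write
$$\langle x,a\rangle=\sum_j x_j\overline{a_j},\qquad x\cdot a=\operatorname{Re}\langle x,a\rangle,\qquad \Omega=[-1,1]^d .$$
On $\mathbb C^n$, CVNNs correspond to $(\ell,\nu)=(2,n)$ and real-valued networks to $(\ell,\nu)=(1,2n)$.

For a continuous $\phi:\mathbb F\to\mathbb F$, let $\mathcal N_m^\phi$ be the set of networks
$$x\mapsto\sum_{j=1}^m c_j\,\phi(\langle x,a_j\rangle+b_j),\qquad a_j\in\mathbb F^\nu,\ b_j\in\mathbb F,\ c_j\in\mathbb C .$$
For $\mathbb F=\mathbb R$, the complex coefficients stand for two real outputs. The larger set $\mathcal R_m^{\mathbb F}$ consists of all *ridge sums* $\sum_{j=1}^m g_j(\langle x,a_j\rangle)$, whose *profiles* $g_j:\mathbb F\to\mathbb C$ are locally bounded Borel functions. A lower bound for $\mathcal R_m^{\mathbb F}$ thus applies even if each neuron has its own activation function.

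**Approximation.** Throughout, $k\in\mathbb N$ and $1\le p<q\le\infty$ satisfy
$$\sigma:=k-d\Big(\frac1p-\frac1q\Big)>0 .$$
This is the condition for $W^{k,p}(\Omega)$ to embed compactly into $L^q(\Omega)$. For a set $\mathcal S$ of functions, put
$$\operatorname{dist}_q(f,\mathcal S)=\inf_{g\in\mathcal S}\|f-g\|_{L^q(\Omega)},\qquad E(\mathcal S)=\sup_{\|f\|_{W^{k,p}(\Omega)}\le1}\operatorname{dist}_q(f,\mathcal S).$$

**The exponents.** We will see that about $R^{\kappa_\ell}$ ridge functions are needed to approximate a bump of width $1/R$ with small relative error in $L^q$, where
$$\kappa_\ell=\begin{cases}d-\ell,& q\le2,\\ 2d/q-\ell,&2\le q\le\nu,\\ (d-\ell)/(q-1),&\nu\le q\le\infty.\end{cases}$$
For $q\ge2$, this is the larger of the last two expressions. We further set
$$s=k-d\Big(\frac1p-\frac1{\min\{q,2\}}\Big)_+,\qquad \alpha_\ell=\min\Big\{\frac{s}{d-\ell},\frac{\sigma}{\kappa_\ell}\Big\},\qquad \beta=\frac{1/p-1/q}{2(1-1/q)},$$
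with $\sigma/0=\infty$.

**Localizing activation functions.** We call a continuous $\phi:\mathbb C\to\mathbb C$ *localizing* if some nonzero one-input network $\psi(z)=\sum_j c_j\phi(a_jz+b_j)$ is bounded and square integrable on $\mathbb C$.

**Proposition 2.1.** *Let $\phi:\mathbb C\to\mathbb C$ be continuous, smooth outside a disc, and not a polynomial in $z,\bar z$. Suppose that, for some $N\in\mathbb N$, all partial derivatives of order $N$ are $\mathcal O(|z|^{-2})$ as $|z|\to\infty$. Then $\phi$ is localizing.*

The proof is in Appendix A. The proposition applies to the modReLU $(|z|+b)_+\,z/|z|$ with $b<0$, taking $N=2$. It applies to the complex cardioid $\frac12(1+\operatorname{Re}z/|z|)z$, taking $N=3$. It also covers $|z|$ and $z/(1+|z|)$.

A smooth function is *polyharmonic* if some power of the Laplacian annihilates it. The modReLU and the cardioid are smooth and non-polyharmonic on suitable open sets [9].

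## 3 Main results

This section contains the upper bounds and outlines their proofs. The complete arguments are in Appendices B and C. Constants may depend on $d,k,p,q,\phi$ and $\varepsilon$, but not on $m$.

**Theorem 3.1.** *Let $\mathbb F=\mathbb C$, let $2\le q<\infty$, and let $\phi$ be localizing. Then the following hold for all $m\ge2$.*

1. *If $\sigma<\beta\kappa_2$, then $E(\mathcal N_m^\phi)\le C\,m^{-\sigma/\kappa_2}$.*
2. *If $\sigma=\beta\kappa_2$, then $E(\mathcal N_m^\phi)\le C\,m^{-\sigma/\kappa_2}(\ln m)^{1+\beta}$.*
3. *If $\sigma>\beta\kappa_2$ and $\phi$ is also smooth and non-polyharmonic on a nonempty open set, then $E(\mathcal N_m^\phi)\le C\,m^{-\beta-(\sigma-\beta\kappa_2)/d}$.*

*Sketch of proof.* A bump of height one and width $1/R$ is an average of functions $\psi(R\langle x,a\rangle-b)$, each concentrated on a volume of order $R^{-2}$. Replace the average by $M$ random terms. Away from the bump, the error is about $M^{-1/2}R^{-1}$ if the terms overlap heavily, and about $M^{-1}(MR^{-2})^{1/q}$ if they do not. Both quantities drop below the norm $R^{-d/q}$ of the bump once $M\ge R^{\kappa_2}$.

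We apply this to the large values of each dyadic frequency component of $f$, and distribute the neurons among the components. In the third case, low frequencies are handled by the polynomial construction of [9]. ∎

The next theorem describes what is possible when the activation function can be chosen freely.

**Theorem 3.2.** *For each $\mathbb F\in\{\mathbb R,\mathbb C\}$ there is a smooth $\phi:\mathbb F\to\mathbb F$ such that, for all admissible $d,k,p,q$ and all $\varepsilon>0$,*
$$E(\mathcal R_m^{\mathbb F})\le E(\mathcal N_m^\phi)\le C\,m^{-\alpha_\ell+\varepsilon}.$$
*If $q\le2$, one may take $\varepsilon=0$.*

*Sketch of proof.* Frequencies up to $m^{1/(d-\ell)}$ are captured by a polynomial, which is a sum of $\mathcal O(m)$ ridge functions. A component of higher frequency is an integral of ridge functions, and we sample $m$ of its directions.

The variance of this sample can be large where many hyperplanes meet. A Kakeya estimate shows that such points carry little of the $L^2$-error. We therefore treat the error at these points as a new target and repeat the procedure a bounded number of times. ∎

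For example, $W^{k,2}$ can be approximated *uniformly* with exponent $k/(d-\ell)$ as soon as $k>d/2$. This equals the exponent for the much smaller class $C^k$.

## 4 Optimality of the derived approximation rates

The exponent in Theorem 3.2 cannot be improved. The lower bound places no restriction on the weights or on how they are selected.

**Theorem 4.1.** *For each $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $\varepsilon>0$ there is $c>0$ such that*
$$E(\mathcal R_m^{\mathbb F})\ge c\,m^{-\alpha_\ell-\varepsilon}\qquad\text{for all }m\in\mathbb N .$$
*If $q\le\nu$, one may take $\varepsilon=0$.*

*Sketch of proof.* Ridge sums with fixed directions have about $mR^\ell$ degrees of freedom below frequency $R$. Their space is translation invariant, so none of its elements can have a peak of width $1/R$ much higher than $(mR^\ell)^{1/2}$ times its $L^2$-norm. This gives the required lower bound for a bump when $q\le\nu$.

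For $q>\nu$, we must show that a peak also forces large values along hyperplanes. Nearly parallel neurons with huge weights prevent us from treating the neurons separately. Instead, the dimension count shows that most windowed Fourier coefficients are slightly small on the entire space. Invariance under convolution upgrades this to arbitrary polynomial decay. Invariance under multiplication by scalars then lets us combine the exceptional frequencies into test functions concentrated near hyperplanes. Details are in Appendix D. ∎

In particular, the exponent in the first two cases of Theorem 3.1 is the best possible for *any* complex activation function. In the first case, if $q\le n$, the modReLU is optimal up to a constant factor.

## 5 Comparison of complex-valued and real-valued networks

Let $d=2n$ with $n\ge2$, and note that $\kappa_2<\kappa_1$ for every finite $q$.

**Corollary 5.1.** *Let $\phi$ be the modReLU, the complex cardioid, or any other localizing function that is smooth and non-polyharmonic on a nonempty open set. Suppose that $2\le q<\infty$ and*
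$$0<\sigma<\beta\kappa_1\,\frac{d-\kappa_2}{d-\kappa_1}.$$
*Then there is $\delta>0$ such that $E(\mathcal N_m^\phi)\le C\,m^{-\delta}\,E(\mathcal R_m^{\mathbb R})$ for all $m$.*

*Proof.* The hypothesis says that $\beta+(\sigma-\beta\kappa_2)/d>\sigma/\kappa_1$. Also $\sigma/\kappa_2>\sigma/\kappa_1\ge\alpha_1$. Now combine Theorems 3.1 and 4.1. ∎

For the mean-square error and the classes $W^{k,1}$, the corollary covers all $n<k<3n-1$. For $n<k<2n-1$, modReLU networks have exact order $m^{-(k-n)/(2n-2)}$, whereas the best real-valued networks have exact order $m^{-(k-n)/(2n-1)}$.

For $q=n$ we have $\kappa_2=2$ and $\kappa_1=3$ in every dimension. The resulting gap already appears for one elementary function.

**Theorem 5.2.** *Let $n\ge2$, let $\phi$ be localizing, and let $f(z)=1/|z|$ on $\mathbb C^n$. Then, for all $m\ge2$,*
$$c\,m^{-1/2}\le\operatorname{dist}_n(f,\mathcal N_m^\phi)\le C\,m^{-1/2}(\ln m)^{3/2},\qquad \operatorname{dist}_n(f,\mathcal R_m^{\mathbb R})\ge c\,m^{-1/3}.$$

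The proof is in Appendix D.3. Up to logarithmic factors, matching $m$ modReLU neurons on this function takes at least $m^{3/2}$ real neurons.

Some hypothesis such as localization is necessary. The activation function $1/(1+e^{-\operatorname{Re}z})$ is smooth and non-polyharmonic, but its networks lie in $\mathcal R_m^{\mathbb R}$. Thus activation functions that share the rate of [9] on $C^k$ can have different exponents on $W^{k,p}$.

## 6 Limitations

Our results compare networks with one hidden layer and do not address training. The constants depend on the dimension, and we do not claim that the weights depend continuously on the target. The following points remain open.

1. For $q>2$, Theorems 3.2 and 4.1 determine the exponent but not possible logarithmic factors.
2. Theorem 3.1 does not cover $q<2$ or $q=\infty$, and we do not prove that its third case is optimal. Corollary 5.1 therefore need not give the full range in which the modReLU has an advantage.

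## 7 Conclusion

We have determined the optimal approximation exponent of shallow real- and complex-valued networks for all compact Sobolev embeddings with $p<q$. For $2\le q<\infty$ and moderate smoothness, the complex optimum is attained by activation functions already in use, and no real activation function reaches it. The advantage comes from localizing in two real directions with a bounded number of neurons.

## A Notation, auxiliary results and localizing activation functions

### A.1 Notation

The constants hidden in $\lesssim$ never depend on the number of neurons, the scale $R$, the target or the directions. Since $E(\{0\})<\infty$, it suffices in the upper bounds to construct approximants with $\mathcal O(m)$ terms for large $m$. When a loss $m^\varepsilon$ is allowed, $\mathcal O(m\ln m)$ terms suffice.

We write $B_t$ for the closed ball of radius $t$ about the origin, and $\|\cdot\|_u$ for the $L^u$-norm over the whole space. Further,
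$$R_+=\max\{R,1\},\qquad \widehat f(\xi)=\int f(x)e^{-i\xi\cdot x}\,dx,\qquad K_R(x)=R^dK(Rx)$$
for a kernel $K$. We fix an even, nonnegative $\eta\in C_c^\infty(\mathbb R^d)$ supported in $B_{1/8}$, with $\eta(0)>0$ and $\int\eta=1$.

Rosenthal's inequality [22] states that, for $2\le q<\infty$ and independent copies $Z_j$ of a complex random variable $Z$,
$$\mathbb E\Big|\frac1M\sum_{j=1}^MZ_j-\mathbb EZ\Big|^q\lesssim\big(M^{-1}\mathbb E|Z|^2\big)^{q/2}+M^{1-q}\,\mathbb E|Z|^q. \tag{A.1}$$

### A.2 Dyadic decomposition

By Stein's extension theorem [23, Chapter VI], every target extends to $\mathbb R^d$ with $\|f\|_{W^{k,p}(\mathbb R^d)}\lesssim1$. Fix a Schwartz function $\Phi$ with $\widehat\Phi=1$ on $B_1$ and $\widehat\Phi=0$ outside $B_2$. For $R\in2^{\mathbb Z}$, put
$$f_{[R]}=(\Phi_R-\Phi_{R/2})*f,\qquad \Psi=\Phi_2-\Phi_{1/4}.$$
Then $\widehat\Psi$ is supported in $\{1/4\le|\xi|\le4\}$, and $f_{[R]}=\Psi_R*f_{[R]}$.

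All moments of $\Phi-\Phi_{1/2}$ vanish. Taylor's formula and Young's inequality therefore give
$$\|f_{[R]}\|_u\lesssim R^{d(1/p-1/u)}R_+^{-k}\qquad(p\le u\le\infty). \tag{A.2}$$
In particular, $\|f_{[R]}\|_q\lesssim R^{-\sigma}$ for $R\ge1$. Since $p<q$, we also have $\|\Phi_r*f\|_q\to0$ as $r\to0$. Hence, for dyadic $r$,
$$f=\sum_Rf_{[R]}=\Phi_r*f+\sum_{R>r}f_{[R]}\qquad\text{in }L^q .$$

For $r\ge1$, Bernstein's inequality bounds the partial derivatives of order $j$ of $\Phi_r*f$ by $Cr^d(2r)^j$. Its Taylor polynomial $T$ of degree $\lceil 2e^2dr\rceil$ thus satisfies
$$\|\Phi_r*f-T\|_{L^\infty(\Omega)}\lesssim e^{-r}. \tag{A.3}$$

**Lemma A.1.** *Let $1\le u\le p<q<\infty$ and $\rho>0$. Suppose that a set $\mathcal S$ satisfies*
$$\operatorname{dist}_q(\Psi_R*h,\mathcal S)\le\rho\,R^{d(1/u-1/q)}\|h\|_u\qquad\text{for all }h\in L^u .$$
*Then, with $\vartheta=(1/p-1/q)/(1/u-1/q)$,*
$$\operatorname{dist}_q(\Psi_R*h,\mathcal S)\lesssim\rho^\vartheta R^{d(1/p-1/q)}\|h\|_p\qquad\text{for all }h\in L^p .$$

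*Proof.* Write $h=h_1+h_2$, where $h_1$ is the restriction of $h$ to $\{|h|>\lambda\|h\|_p\}$. Then
$$\|h_1\|_u\le\lambda^{1-p/u}\|h\|_p,\qquad\|h_2\|_q\le\lambda^{1-p/q}\|h\|_p .$$
Approximate $\Psi_R*h_1$ using the hypothesis, and bound $\Psi_R*h_2$ by Young's inequality. The choice $\lambda^{p/u-p/q}=\rho R^{d(1/u-1/q)}$ gives the claim. ∎

### A.3 Proof of Proposition 2.1

For $h\in\mathbb C$, consider the network
$$\psi_h(z)=\sum_{j=0}^N(-1)^{N-j}\binom Nj\phi(z+jh).$$
It is continuous. For large $|z|$, it is an average of $N$-th derivatives of $\phi$ in direction $h$, and hence is $\mathcal O(|z|^{-2})$. So it is bounded and square integrable.

Suppose that $\psi_h=0$ for all $h$. Then every mollification of $\phi$ has vanishing directional derivatives of order $N$, and is a polynomial of degree less than $N$. The same then holds for their locally uniform limit $\phi$, contrary to the assumption. ∎

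## B Postponed proofs for localizing activation functions

Here $\mathbb F=\mathbb C$, $d=2n\ge4$, $2\le q<\infty$ and $\kappa=\kappa_2$. Let $\psi\in L^2(\mathbb C)\cap L^\infty(\mathbb C)$ be a nonzero network with activation function $\phi$.

### B.1 Approximation at one scale

**Lemma B.1.** *There is a continuous function $W$ on $\mathbb C^n\times\mathbb C$, vanishing for large $|a|$ and satisfying $|W(a,b)|\lesssim(1+|b|)^{-3}$, such that*
$$\Psi(x)=\iint W(a,b)\,\psi(\langle x,a\rangle-b)\,db\,da\qquad(x\in\mathbb C^n).$$

*Proof.* Choose $\zeta\in C_c^\infty(\mathbb C\setminus\{0\})$ with $(2\pi)^{-2}\int\widehat\psi\,\zeta=1$. Let $W(a,\cdot)$ have the Fourier transform
$$t\mapsto(2\pi)^{-d}\,\zeta(t)\,|t|^d\,\widehat\Psi(ta).$$
These transforms vanish for large $|a|$, have a common compact support, and have uniformly bounded derivatives. This gives the stated properties of $W$.

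Since $t\cdot\langle x,a\rangle=x\cdot(ta)$, the double integral in the statement equals
$$(2\pi)^{-2}\int\widehat\psi(t)\zeta(t)\Big[(2\pi)^{-d}\int|t|^d\,\widehat\Psi(ta)\,e^{ix\cdot ta}\,da\Big]dt .$$
The substitution $\xi=ta$ shows that the bracket is $\Psi(x)$. ∎

**Lemma B.2.** *Let $R,M>0$ and $h\in L^1(\mathbb R^d)$. There is a network $g$ with at most $CM$ neurons such that*
$$\|\Psi_R*h-g\|_{L^q(\Omega)}\lesssim(R_+^\kappa/M)^{1/2}R^{d(1-1/q)}\|h\|_1 .$$

*Proof.* If $M<R_+^\kappa$, take $g=0$ and use Young's inequality. Otherwise, we may assume that $M\ge R_+^\kappa$ is an integer and that $\|h\|_1=1$.

Draw $(y,a,b)$ with density $|h(y)W(a,b)|/\|W\|_1$, and set
$$Z(x)=R^d\|W\|_1\,\frac{h(y)W(a,b)}{|h(y)W(a,b)|}\;\psi(R\langle x-y,a\rangle-b).$$
By Lemma B.1, $\mathbb EZ(x)=(\Psi_R*h)(x)$. Because $\psi\in L^2\cap L^\infty$, we have, uniformly in $b$,
$$\int_{|a|\le C}|\psi(\langle z,a\rangle-b)|^u\,da\lesssim(1+|z|)^{-2}\qquad(u\in\{2,q\}).$$
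Consequently, $\mathbb E|Z(x)|^u\lesssim R^{du}V(x)$ for these two values of $u$, where
$$V(x)=\int|h(y)|\,(1+R|x-y|)^{-2}\,dy .$$
Integrate (A.1) over $\Omega$. Some average $g$ of $M$ realizations of $Z$ then satisfies
$$\|\Psi_R*h-g\|_{L^q(\Omega)}\lesssim R^d\Big(M^{-1/2}\|V\|_{L^{q/2}(\Omega)}^{1/2}+M^{1/q-1}\|V\|_{L^1(\Omega)}^{1/q}\Big). \tag{B.1}$$
For $R\le1$, the claim follows from $V\le1$.

For $R\ge1$ and $u>0$, we have, uniformly in $y$,
$$\int_\Omega(1+R|x-y|)^{-u}\,dx\lesssim R^{-d}\int_0^{CR}(1+t)^{d-1-u}\,dt .$$
For $u=2$, the right-hand side is $\lesssim R^{-2}$. For $u=q$, it is $\lesssim R^{-d+q\kappa/2}$, since $d-q\le q\kappa/2$ and $\kappa>0$. By Minkowski's inequality, (B.1) is therefore at most a constant times
$$R^{d(1-1/q)}\Big[\Big(\frac{R^\kappa}{M}\Big)^{1/2}+\Big(\frac{R^{(d-2)/(q-1)}}{M}\Big)^{1-1/q}\Big].$$
The second summand is at most the first, because $(d-2)/(q-1)\le\kappa$, $R^\kappa\le M$ and $1-1/q\ge1/2$. ∎

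### B.2 Proof of Theorem 3.1

Combine Lemma B.2, Lemma A.1 with $u=1$, and (A.2). For every $M>0$, the component $f_{[R]}$ can be approximated with at most $CM$ neurons and error $\lesssim c_RM^{-\beta}$, where
$$c_R=\begin{cases}R^{d(1/p-1/q)},&R\le1,\\ R^{\beta\kappa-\sigma},&R\ge1.\end{cases}$$
For a set $I$ of dyadic scales, put $S=\sum_{R\in I}c_R^{1/(1+\beta)}$. When $S<\infty$, choose $M=m\,c_R^{1/(1+\beta)}/S$ at scale $R$. This approximates $\sum_{R\in I}f_{[R]}$ with $\mathcal O(m)$ neurons and error $\lesssim m^{-\beta}S^{1+\beta}$.

In the first two cases, take $I=\{R\le m^{1/\kappa}\}$. The omitted scales contribute $\mathcal O(m^{-\sigma/\kappa})$. If $\sigma<\beta\kappa$, then $S^{1+\beta}\lesssim m^{\beta-\sigma/\kappa}$. If $\sigma=\beta\kappa$, then $S\lesssim\ln m$. This proves both assertions.

In the third case, choose a dyadic $r\asymp m^{1/d}$ and take $I=\{R>r\}$. Then $S^{1+\beta}\lesssim r^{\beta\kappa-\sigma}$, which gives the required error for $f-\Phi_r*f$.

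It remains to approximate the polynomial $T$ in (A.3). We use [9, Theorem 3.1]: if $\phi$ is smooth and non-polyharmonic on a nonempty open set, then every polynomial of degree at most $D$ in each $z_j$ and $\bar z_j$ is a uniform limit on $\Omega$ of networks with $(4D+1)^{2n}$ neurons. Since $\deg T\lesssim r$, this costs $\mathcal O(m)$ neurons. ∎

## C Postponed proofs for the best activation function

Let $\mathcal C_m\subset\mathcal R_m^{\mathbb F}$ be the set of ridge sums with continuous profiles. We write $d\theta$ for the uniform probability measure on the unit sphere of $\mathbb F^\nu$.

### C.1 Polynomials and a Kakeya estimate

The first lemma is known (see [15, 8]). We include a proof that covers both fields.

**Lemma C.1.** *Every polynomial of degree at most $D$ on $\mathbb R^d$ belongs to $\mathcal C_m$ with $m=(D+1)^{d-\ell}$.*

*Proof.* Let $a=(1,b)$ with $b\in\mathbb F^{\nu-1}=\mathbb R^{d-\ell}$. Let $i+j\le D$, with $j=0$ if $\mathbb F=\mathbb R$. The expression $\langle x,a\rangle^i\,\overline{\langle x,a\rangle}^{\,j}$ is a polynomial of degree at most $D$ in the real coordinates of $b$.

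By Lagrange interpolation, its coefficients are linear combinations of its values at $b\in\{0,\dots,D\}^{d-\ell}$. When it is expanded in $b$ and $\bar b$, these coefficients are nonzero multiples of all monomials of degree $i$ in $x$ and degree $j$ in $\bar x$. So the same $(D+1)^{d-\ell}$ directions produce every monomial of degree at most $D$. ∎

**Lemma C.2.** *Let $R\ge1$ and $0<\delta<1$. Let $v_\theta:\mathbb F\to[0,R^\ell]$ be jointly measurable, with $\int v_\theta\le1$ for every $\theta$. Then*
$$\int_{2\Omega}\Big(\int v_\theta(\langle x,\theta\rangle)\,d\theta\Big)^\nu dx\lesssim R^\delta .$$

*Proof.* Expand the power as an integral over $\theta_1,\dots,\theta_\nu$, and let $J=|\det(\theta_1,\dots,\theta_\nu)|$. The map $x\mapsto(\langle x,\theta_i\rangle)_{i\le\nu}$ has real Jacobian $J^\ell$. Therefore
$$\int_{2\Omega}\prod_{i=1}^\nu v_{\theta_i}(\langle x,\theta_i\rangle)\,dx\lesssim\min\{J^{-\ell},R^d\}\le R^\delta J^{-\ell(1-\delta/d)} .$$

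The number $J$ is the product of the distances from $\theta_i$ to the $\mathbb F$-span of its predecessors. Each distance is at least $|\langle\theta_i,e\rangle|$ for a unit vector $e$ depending only on those predecessors. For $t<\ell$, the integral $\int|\langle\theta,e\rangle|^{-t}d\theta$ is finite and independent of $e$. Integrating successively over $\theta_\nu,\dots,\theta_1$ proves the claim. ∎

### C.2 Approximation at one scale

Let $2<q<\infty$. For fixed $m$, define
$$\rho(R)=m^{-\frac d{d-\ell}(\frac12-\frac1q)}+m^{-\frac12}R^{\frac dq-\frac\ell2}+m^{\frac1q-1}R^{\frac{d-\ell}q}.$$

**Proposition C.3.** *Let $0<\delta<1$, $L=\lceil d/\delta\rceil$ and $R^{d-\ell}\ge m$. If $f\in L^2(\mathbb R^d)$ and $\widehat f$ is supported in $B_R$, then*
$$\operatorname{dist}_q(f,\mathcal C_{Lm})\lesssim R^\delta\rho(R)\,R^{d(1/2-1/q)}\|f\|_2 .$$

*Proof.* Assume that $\|f\|_2=1$, and put $A=(R^{d-\ell}/m)^{1/2}\ge1$. Direct calculation gives
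$$\Gamma:=\rho(R)R^{d(1/2-1/q)}=A^{\frac\nu{\nu-1}(1-\frac2q)}+A+A\,(R^\ell/m)^{\frac12-\frac1q}.$$

*Step 1: Sampling directions.* Fourier inversion in polar coordinates over $\mathbb F$ gives
$$f(x)=\int f_\theta(\langle x,\theta\rangle)\,d\theta,\qquad f_\theta(y)=c_{d,\ell}\int_{\mathbb F}\widehat f(t\theta)\,|t|^{d-\ell}e^{it\cdot y}\,dt .$$
By Plancherel's theorem,
$$\int\|f_\theta\|_2^2\,d\theta\lesssim\int|\widehat f(\xi)|^2|\xi|^{d-\ell}\,d\xi\lesssim R^{d-\ell}.$$
We discard the null set of directions for which $f_\theta$ is not defined in $L^2$.

Let $\mu(\theta)$ be the probability density proportional to $1+R^{\ell-d}\|f_\theta\|_2^2$, and set $h_\theta=f_\theta/\sqrt{\mu(\theta)}$. The normalizing constant is bounded, and $\widehat{h_\theta}$ is supported in $\{|t|\le R\}$. Hence
$$\mu\gtrsim1,\qquad\|h_\theta\|_2^2\lesssim R^{d-\ell},\qquad\|h_\theta\|_\infty^2\lesssim R^d. \tag{C.1}$$

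Draw $\theta_1,\dots,\theta_m$ independently with density $\mu$, and define
$$g(x)=\frac1m\sum_{j=1}^m\frac{f_{\theta_j}(\langle x,\theta_j\rangle)}{\mu(\theta_j)},\qquad e=f-g,\qquad V(x)=\frac1m\int|h_\theta(\langle x,\theta\rangle)|^2\,d\theta .$$
Then $\mathbb E|e(x)|^2\le V(x)$. By (A.1) and $\mu\gtrsim1$,
$$\mathbb E|e(x)|^q\lesssim V(x)^{q/2}+m^{1-q}\int|h_\theta(\langle x,\theta\rangle)|^q\,d\theta. \tag{C.2}$$

*Step 2: Separating the points of large variance.* Lemma C.2 and (C.1) give $\int_{2\Omega}V^\nu\lesssim R^\delta A^{2\nu}$. Put
$$\tau=R^{2\delta}A^{2\nu/(\nu-1)},\qquad H=\{x\in2\Omega:V(x)>\tau\}.$$
Since $\nu\ge2$,
$$\mathbb E\|e\|_{L^2(H)}^2\le\tau^{1-\nu}\int_{2\Omega}V^\nu\lesssim R^{-\delta}.$$

We next integrate (C.2) over $2\Omega\setminus H$. If $q\le2\nu$, Hölder's inequality bounds the integral of $V^{q/2}$ by $CR^{\delta q}A^q$. If $q>2\nu$, that integral is at most
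$$\tau^{q/2-\nu}\int_{2\Omega}V^\nu\lesssim R^{\delta q}A^{\nu(q-2)/(\nu-1)} .$$
By (C.1), the last term of (C.2) contributes at most a constant times
$$m^{1-q}R^{d-\ell}R^{d(q-2)/2}=A^q(R^\ell/m)^{q/2-1}.$$
Markov's inequality now yields one realization $g\in\mathcal C_m$ for which both
$$\|e\|_{L^2(H)}\lesssim R^{-\delta/2}\qquad\text{and}\qquad\|e\|_{L^q(2\Omega\setminus H)}\lesssim R^\delta\Gamma .$$

*Step 3: Iteration.* The function $e$ is the inverse Fourier transform of a finite measure on $B_R$, so $e=\Phi_R*e$. Moreover, $\|e\|_\infty\lesssim R^{d/2}$ by (C.1).

Set $f^*=\Phi_R*(e\mathbf 1_H)$. Then
$$f-g-f^*=\Phi_R*(e\mathbf 1_{2\Omega\setminus H})+\Phi_R*(e\mathbf 1_{\mathbb R^d\setminus2\Omega}).$$
The last term is $\mathcal O(1)$ on $\Omega$, by the rapid decay of $\Phi$. Since $\Gamma\ge1$, we obtain
$$\|f-g-f^*\|_{L^q(\Omega)}\lesssim R^\delta\Gamma,\qquad\|f^*\|_2\lesssim R^{-\delta/2},\qquad\operatorname{supp}\widehat{f^*}\subset B_{2R}.$$

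Apply the same construction to $f^*$ with $2R$ in place of $R$, and continue for $L$ steps in total. The scale changes only by the constant factor $2^L$. The final remainder has $L^2$-norm $\lesssim R^{-L\delta/2}\le R^{-d/2}$ and spectrum in $B_{2^LR}$, so its $L^q$-norm is $\mathcal O(1)$. Adding the $L$ ridge sums proves the claim. ∎

### C.3 Proof of Theorem 3.2

We use the activation function construction of [17, 9]. Enumerate the real polynomials with rational coefficients on $\mathbb F=\mathbb R^\ell$ as $u_1,u_2,\dots$. Choose a smooth $\phi$ with $\phi(y+3j)=u_j(y)$ for $|y|\le1$ and all $j$.

After rescaling its direction, any continuous ridge function is a uniform limit on $\Omega$ of networks with two neurons, one for its real part and one for its imaginary part. It therefore suffices to bound $E(\mathcal C_m)$.

Let $R_0=m^{1/(d-\ell)}$, and choose a dyadic $r$ with $r\le R_0<2r$. By (A.3) and Lemma C.1, $\mathcal O(m)$ ridge functions approximate $\Phi_r*f$ with error $\mathcal O(e^{-r})$.

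*The case $q\le2$.* Discard all higher frequencies. The error is $\mathcal O(r^{-\sigma})=\mathcal O(m^{-\alpha_\ell})$.

*The case $2<q<\infty$.* Put $R_1=m^{1/\kappa_\ell}\ge R_0$, and discard the scales above $R_1$. This costs $\mathcal O(m^{-\sigma/\kappa_\ell})$. For dyadic $R_0<R\le R_1$, we claim that
$$\operatorname{dist}_q(f_{[R]},\mathcal C_{Lm})\lesssim R^\delta R^{-\sigma}\rho(R)^\vartheta,\qquad\vartheta=\min\Big\{1,\frac{1/p-1/q}{1/2-1/q}\Big\}.$$
Indeed, Proposition C.3 applies at scale $4R$ to $\Psi_R*h$ for every $h\in L^2$. For $p\le2$, the claim follows from (A.2) with $u=2$. For $p>2$, it follows from Lemma A.1 with $u=2$.

The function $R^{-\sigma}\rho(R)^\vartheta$ is log-convex in $\ln R$, so its maximum on $[R_0,R_1]$ is attained at an endpoint. Using $d-\ell\ge d/2$ and the definition of $\kappa_\ell$, we find
$$\rho(R_0)\le3R_0^{-d(1/2-1/q)},\qquad\rho(R_1)\le3 .$$
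Since $\sigma+\vartheta d(1/2-1/q)=s$, this maximum is $\lesssim R_0^{-s}+R_1^{-\sigma}\lesssim m^{-\alpha_\ell}$.

There are $\mathcal O(\ln m)$ scales. We have thus used $\mathcal O(m\ln m)$ terms to obtain the error $\mathcal O(R_1^\delta m^{-\alpha_\ell}\ln m)$. Choosing $\delta$ small proves the assertion.

*The case $q=\infty$.* Here $\alpha_\ell=s/(d-\ell)$. Since $k>d/p$, we have $\|f-\eta_R*f\|_\infty\lesssim R^{-\lambda}$ for some $\lambda>0$.

For every sufficiently large finite $u$, the exponent belonging to $L^u$ is also $s/(d-\ell)$. The previous case, rescaled to $2\Omega$, gives $g\in\mathcal C_m$ with $\|f-g\|_{L^u(2\Omega)}\lesssim m^{-\alpha_\ell+\varepsilon/2}$. Then $\eta_R*g\in\mathcal C_m$, and
$$\|f-\eta_R*g\|_{L^\infty(\Omega)}\lesssim R^{-\lambda}+R^{d/u}m^{-\alpha_\ell+\varepsilon/2}.$$
Take $R=m^{\alpha_\ell/\lambda}$, and choose $u$ so large that $R^{d/u}\le m^{\varepsilon/2}$. ∎

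## D Postponed proofs for the optimality results

Fix directions $a_1,\dots,a_m$, which we may assume to be nonzero. Let $\mathcal G$ be the linear space of all ridge sums with these directions. It is invariant under translations, under convolution with compactly supported continuous functions, and under $x\mapsto tx$ for $t\in\mathbb F\setminus\{0\}$.

For a ball $B$ centered at the origin, let $P_B$ be the orthogonal projection of $L^2(B)$ onto the closure of $\mathcal G|_B$.

### D.1 A dimension count

**Lemma D.1.** *Let $R\ge1$, let $Y\subset\mathbb R^d$ be compact, and let $y\mapsto\gamma_y\in L^2(B)$ be continuous on $Y$. Suppose that the operator $Sh=\int_Yh(y)\gamma_y\,dy$ satisfies*
$$\|Sh\|_{L^2(B)}+R^{-2}\|Sh\|_{W^{2,2}(B)}\lesssim\|h\|_{L^2(Y)} .$$
*Then $\int_Y\|P_B\gamma_y\|_{L^2(B)}^2\,dy\lesssim mR^\ell$. The constant may depend on $B$.*

*Proof.* Let $\Pi_D$ be the orthogonal projection onto polynomials of degree at most $D$. Fix $j$, and choose orthogonal coordinates $x=(x',x'')$, where $x'\in\mathbb R^\ell$ represents $\langle x,a_j\rangle/|a_j|$.

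Averaging over the slices $x'=\mathrm{const}$ of $B=B_t$ is an orthogonal projection $Q_j$. It sends a monomial in $x''$ of degree $i$ to zero if $i$ is odd, and to a multiple of $(t^2-|x'|^2)^{i/2}$ if $i$ is even. Thus $Q_j$ preserves the range of $\Pi_D$, and the two projections commute.

It follows that $\Pi_D$ maps each ridge function to a ridge polynomial with the same direction. Hence $\Pi_D$ commutes with $P_B$, and $P_B\Pi_D$ has rank at most $m(D+1)^\ell$.

Put $D_i=\lceil2^iR\rceil$. Then $P_B$ is the orthogonal sum of
$$P_0=P_B\Pi_{D_0},\qquad P_i=P_B(\Pi_{D_i}-\Pi_{D_{i-1}})\quad(i\ge1).$$
Jackson's inequality [8, Proposition 2.5] states that $\|h-\Pi_Dh\|_{L^2(B)}\lesssim D^{-2}\|h\|_{W^{2,2}(B)}$. It gives $\|P_iS\|\lesssim4^{-i}$. The integral in the statement is the squared Hilbert–Schmidt norm of $P_BS$, and is therefore at most
$$\sum_{i\ge0}\operatorname{rank}(P_i)\,\|P_iS\|^2\lesssim\sum_{i\ge0}m(2^iR)^\ell\,16^{-i}\lesssim mR^\ell .\qquad∎$$

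**Lemma D.2.** *For $g\in\mathcal G$ and $R\ge1$,*
$$|(\eta_R*g)(0)|\lesssim(mR^\ell)^{1/2}\|g\|_{L^2(B_{3/4})}.$$

*Proof.* Apply Lemma D.1 with $B=B_{1/2}$, $Y=B_{1/4}$ and $\gamma_y=\eta_R(\cdot-y)$. Its hypothesis follows from Young's inequality. Thus $\|P_B\gamma_y\|_{L^2(B)}^2\lesssim mR^\ell$ for some $y\in Y$.

Now $(\eta_R*g)(0)$ is the inner product in $L^2(B)$ of $g(\cdot-y)\in\mathcal G$ with $\gamma_y$. Replace $\gamma_y$ by $P_B\gamma_y$ and use the Cauchy–Schwarz inequality. ∎

### D.2 Proof of Theorem 4.1

**Proposition D.3.** *Let $1\le q<\infty$ and $\varepsilon>0$. There is $c>0$ such that, for all sufficiently large $R$, the existence of $g\in\mathcal R_m^{\mathbb F}$ with*
$$\|\eta(R\,\cdot)-g\|_{L^q(\Omega)}\le cR^{-d/q} \tag{D.1}$$
*implies $m\gtrsim R^{\kappa_\ell-\varepsilon}$. If $q\le\nu$, one may take $\varepsilon=0$.*

*Proof.* Let $\mathcal G$ be the space belonging to the directions of $g$. By (D.1), $\|g\|_{L^q(\Omega)}\lesssim R^{-d/q}$.

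*Step 1: The case $q\le\nu$.* Put $\tilde g=\eta_R*g\in\mathcal G$. Hölder's inequality gives
$$|(\eta_R*\tilde g)(0)|\ge(\eta*\eta*\eta)(0)-Cc\gtrsim1$$
if $c$ is small. The inequalities of Young and Hölder give $\|\tilde g\|_{L^2(B_{3/4})}\lesssim R^{-d/\max\{q,2\}}$. By Lemma D.2, therefore,
$$m\gtrsim R^{2d/\max\{q,2\}-\ell}=R^{\kappa_\ell}.$$

For the remaining steps, let $q>\nu$.

*Step 2: Most frequencies are negligible.* Put $J=\lceil2d/\varepsilon\rceil$, $B=B_{1/J}$ and $\chi=\eta(J\,\cdot)$. Define
$$\gamma_\xi(x)=\chi(x)e^{i\xi\cdot x},\qquad\omega(\xi)=\|P_B\gamma_\xi\|_{L^2(B)}^2,\qquad U=\{\xi\in B_R:\omega(\xi)>R^{-\varepsilon}\}.$$
By Plancherel's theorem, Lemma D.1 applies with $Y=B_R$. Hence
$$|U|\lesssim mR^{\ell+\varepsilon}. \tag{D.2}$$

For every $h\in\mathcal G$, translation invariance gives
$$|(\gamma_\xi*h)(x)|=\Big|\int h(x+y)\overline{\gamma_\xi(y)}\,dy\Big|\le\omega(\xi)^{1/2}\|h\|_{L^2(x+B)} .$$
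Since $\gamma_\xi*h$ again belongs to $\mathcal G$, we can apply this estimate $J$ times. The $J$-fold convolution power of $\gamma_\xi$ is $X(x)e^{i\xi\cdot x}$, where $X=\chi^{*J}$ is even, nonnegative, supported in $B_1$ and positive at the origin. We obtain
$$\Big|\int h(x)X(x)e^{-i\xi\cdot x}\,dx\Big|\lesssim\omega(\xi)^{J/2}\|h\|_{L^2(B_1)}\le R^{-d}\|h\|_{L^2(B_1)} \tag{D.3}$$
for all $h\in\mathcal G$ and $\xi\in B_R\setminus U$.

*Step 3: Averaging over scalars.* Let $w$ be a smooth probability density on $\mathbb F$, supported in $\{1\le|t|\le2\}$. Put
$$\Lambda_\xi(x)=\int_{\mathbb F}X(tx)\,e^{-i\xi\cdot tx}\,w(t)\,dt .$$
Applying (D.3) to $h=g(\cdot/t)$ and integrating in $t$ gives
$$\Big|\int g\,\Lambda_\xi\Big|\lesssim R^{-d}\|g\|_{L^q(\Omega)}\qquad(\xi\in B_R\setminus U). \tag{D.4}$$

The function $\Lambda_\xi$ is supported in $B_1$. Since $\xi\cdot tx=\operatorname{Re}(t\langle x,\xi\rangle)$, integration by parts in $t$ shows that $|\Lambda_\xi(x)|\lesssim(1+|\langle x,\xi\rangle|)^{-3}$. Consequently,
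$$\|\Lambda_\xi\|_1\lesssim|\xi|^{-\ell}. \tag{D.5}$$

*Step 4: Testing against the bump.* Let $v$ be a smooth, even probability density on $\mathbb R^d$, supported in $\{1/2\le|\xi|\le1\}$. Define
$$\Lambda=R^{-d}\int v(\xi/R)\Lambda_\xi\,d\xi,\qquad\Lambda^U=R^{-d}\int_Uv(\xi/R)\Lambda_\xi\,d\xi .$$
With the Schwartz function $\check v(y)=\int v(\xi)\cos(\xi\cdot y)\,d\xi$, we have
$$\Lambda(x)=\int X(tx)\,\check v(Rtx)\,w(t)\,dt .$$
Let $q'$ be the exponent conjugate to $q$. The last formula gives $\|\Lambda\|_{q'}\lesssim R^{-d/q'}$. It also gives $\Lambda\gtrsim1$ on $B_{1/(8R)}$ for large $R$. For small $c$, (D.1) therefore implies
$$\Big|\int g\,\Lambda\Big|\gtrsim R^{-d}. \tag{D.6}$$

On the other hand, (D.5) and Plancherel's theorem give, respectively,
$$\|\Lambda^U\|_1\lesssim R^{-d-\ell}|U|,\qquad\|\Lambda^U\|_2\lesssim R^{-d}|U|^{1/2}.$$
Interpolating and using (D.2), we get
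$$\|\Lambda^U\|_{q'}\le\|\Lambda^U\|_1^{1-2/q}\|\Lambda^U\|_2^{2/q}\lesssim R^{-d}(mR^\varepsilon)^{1/q'}R^{\ell/q}.$$
Estimate the contribution of $\Lambda-\Lambda^U$ by (D.4), and that of $\Lambda^U$ by Hölder's inequality. This yields
$$\Big|\int g\,\Lambda\Big|\lesssim R^{-d}(mR^\varepsilon)^{1/q'}R^{-(d-\ell)/q}.$$
Comparison with (D.6) gives $mR^\varepsilon\gtrsim R^{(d-\ell)/(q-1)}=R^{\kappa_\ell}$. ∎

*Proof of Theorem 4.1.* Suppose first that $q<\infty$. Take $R=Cm^{1/(\kappa_\ell-\varepsilon')}$, where $C$ is large and $\varepsilon'>0$ is small, or $\varepsilon'=0$ if $q\le\nu$. Proposition D.3 shows that (D.1) fails for every $g\in\mathcal R_m^{\mathbb F}$. Since $\|\eta(R\,\cdot)\|_{W^{k,p}(\Omega)}\lesssim R^{k-d/p}$, we obtain
$$E(\mathcal R_m^{\mathbb F})\gtrsim R^{-\sigma}\gtrsim m^{-\sigma/\kappa_\ell-\varepsilon},$$
with no loss if $q\le\nu$.

It remains to prove $E(\mathcal R_m^{\mathbb F})\gtrsim m^{-s/(d-\ell)}$ for all $q\le\infty$. For $q\le2$, this is the bound just obtained. For $p<2<q$, it follows from that bound in $L^2$.

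For $p\ge2$, we have $s=k$ and use [8, Theorem 1.1]. It states that, for $d>\ell$, all $p,q\in[1,\infty]$ and every $m$, some real function in the unit ball of $W^{k,p}(B_1)$ has $L^q(B_1)$-distance at least $c\,m^{-k/(d-\ell)}$ from all sums of $m$ integrable functions of the form $\varrho_j(A_jx)$, with $A_j\in\mathbb R^{\ell\times d}$. Extend this function to $\Omega$, and apply the statement to the real parts of our ridge sums. ∎

### D.3 Proof of Theorem 5.2

*Upper bound.* Choose $\chi\in C_c^\infty(\mathbb R^d)$ equal to one on $\Omega$. By homogeneity, $f_{[R]}=R\,G(R\,\cdot)$ for a Schwartz function $G$, so $\|f_{[R]}\|_1\lesssim R^{1-d}$.

The derivatives of order $d$ of $(1-\chi)f$ are integrable. Its dyadic components therefore have $L^1$-norm $\mathcal O(R^{-d})$. Since also $\chi f\in L^1$, the function $\chi f$ satisfies (A.2) with $p=1$ and $k=d-1$.

The proof of the second case of Theorem 3.1 uses only this estimate and the dyadic decomposition. For $q=n$, we have $\sigma=1$, $\beta=1/2$ and $\kappa_2=2$. This gives the stated upper bound.

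*Lower bounds.* Let $R\ge1$, and suppose that $g\in\mathcal R_m^{\mathbb F}$ satisfies $\|f-g\|_{L^n(\Omega)}\le c/R$. Put $K=\Delta\eta$. Since $d=2n\ge4$,
$$F:=K*f=-(d-3)\,\eta*|\cdot|^{-3}.$$
Thus $F$ is negative and belongs to $L^n(\mathbb R^d)$. Moreover, $K_R*f=R\,F(R\,\cdot)$.

The function $\tilde g=K_R*g$ is a ridge sum with the same directions as $g$. Using $d/n=2$, we obtain, for small $c$,
$$\|\tilde g\|_{L^2(B_{3/4})}\lesssim\|\tilde g\|_{L^n(B_{3/4})}\lesssim R^{-1},\qquad|(\eta_R*\tilde g)(0)|\ge R\,|(\eta*F)(0)|-CcR\gtrsim R .$$
Lemma D.2 yields $m\gtrsim R^{4-\ell}$. Taking $R$ to be a large constant multiple of $m^{1/(4-\ell)}$ shows that
$$\operatorname{dist}_n(f,\mathcal R_m^{\mathbb F})\gtrsim m^{-1/(4-\ell)} .$$
The cases $\ell=2$ and $\ell=1$ are the two asserted lower bounds. ∎
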